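# How Many Degrees of Freedom Do the Centres of an RBF Neural Network Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Specification tests based on radial basis function neural networks choose the centres of the nodes from the data and then use critical values for fixed regressors. This paper determines the cost of that choice for $m$ Gaussian nodes of width $\sigma$. With one regressor and $\sigma\le1$, optimising all the centres adds $\min(m,1/\sigma)$ degrees of freedom under the null, up to logarithmic factors. For fixed $\sigma$ the cost converges, as $m\to\infty$, to a finite limit that does not depend on the design density. With several regressors it is at least proportional to $m$. In an application to dependent data, the usual $\chi^2$ approximation is shown to hold for every rule for choosing centres exactly when the regressor is scalar and $m\sigma^2\to\infty$.

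Keywords: Neural Networks, Boosting, Degrees of Freedom, Specification Testing.

AMS Classification: 62G10, 62M45, 41A30.

## 1 Introduction

A standard way to test a regression model is to regress its residuals on $m$ basis functions and compare the explained sum of squares with a $\chi^2_m$ distribution. For bases fixed in advance the theory is well developed (see, e.g., Hong and White (1995) and Guay and Guerre (2006)). Neural networks are harder to handle, because their nodes contain parameters that are unidentified under the null, a problem studied by Davies (1977) and Hansen (1996).

Blake and Kapetanios (2003) and Kapetanios and Blake (2007) use radial basis function (RBF) nodes whose centres are selected for their ability to fit the residuals. The second paper selects them by boosting and inserts them in the test of Guay and Guerre. Its argument checks that the selected nodes have the properties required of a fixed basis, but does not address their dependence on the residuals. Such tests might be expected to overreject badly, yet they are reported to work well. This raises a question: how much more noise can a network fit when it is free to choose its centres?

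The excess is the null value of what Tibshirani (2015) calls search degrees of freedom. Exact formulae exist for orthogonal regressors (see also Ye (1998)), but RBF nodes are far from orthogonal. Earlier work points to a large cost. Counting parameters gives $2m$ degrees of freedom for a scalar regressor. Hagiwara (2002) and Fukumizu (2003) show that unidentified networks can fit more noise than regular models do, and Berk et al. (2013) obtain validity under arbitrary selection by enlarging critical values. Entropy arguments based on the number of parameters bound the fit by a multiple of $m$, with logarithmic factors. A valid $\chi^2$ test needs the excess to be $o(\sqrt m)$.

We show that for a scalar regressor the cost stops growing with $m$. We obtain its order, its limit for fixed width, and the exact boundary of validity of the $\chi^2$ approximation. To our knowledge these results are new. They rest on a trace norm inequality showing that the space spanned by a cluster of nodes depends essentially on the first few moments of their centres.

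Some related ideas should be acknowledged. Driscoll and Fornberg (2002) show that RBF interpolants become polynomials as $\sigma\to\infty$ with $m$ fixed. Here $m$ grows and $\sigma$ may shrink. Moment matching and self-regularisation are familiar for Gaussian mixtures (Ghosal and van der Vaart (2001), Polyanskiy and Wu (2020), Han, Shen, and Wu (2026)). There the weights are probabilities. Here they are signed and unbounded, and the fitted space retains its full dimension $m$.

Section 2 defines the cost of the centres and Section 3 states the main results. Section 4 applies them to testing with dependent data, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

Let $y_t=\mu(x_t)+\epsilon_t$, $t=1,\dots,T$, where $x_t$ takes values in $I^d$ and $I=[-1,1]$. The nodes are
$$\psi(x,z)=\exp(-\beta|x-z|^2),\qquad \beta=\sigma^{-2}.$$
For centres $\tau=(\tau_1,\dots,\tau_m)$ in $I^d$, let $V(\tau)$ be the span of the $\psi(\cdot,\tau_j)$. Let $\mathcal P_n$ denote the univariate polynomials of degree less than $n$. When $d=1$ we allow repeated centres, with the usual limiting convention that a centre $z$ repeated $n$ times contributes $\psi(\cdot,z)\mathcal P_n$.

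Let $f$ be the density of $x_t$ and let $H=L_2(f)$, with norm $\|\cdot\|$. Let $W$ be Gaussian white noise on $H$, that is, a centred linear Gaussian process with $EW(g)W(g')=\langle g,g'\rangle$. Write $\Pi_\tau$ for the orthogonal projection on $V(\tau)$. The large sample form of the sum of squares explained by the nodes under the null is
$$Q(\tau)=\|\Pi_\tau W\|^2=\sum_{j}W(e_j)^2,$$
where $(e_j)$ is an orthonormal basis of $V(\tau)$. For fixed distinct centres it is $\chi^2_m$. Using separable versions throughout, we define the *cost of the centres* as
$$\Delta(m,\sigma)=E\sup_\tau Q(\tau)-m .$$
When $d=1$, $\Pi^\circ$ and $Q^\circ$ denote the projection and the sum of squares for $\mathcal P_m$.

**Remark 1** *The supremum covers every way of choosing $m$ centres that is followed by a least squares fit. This includes Algorithm 1 of Kapetanios and Blake (2007), a single ranking of the nodes, and full nonlinear least squares.*

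## 3 Theoretical Results

One assumption suffices for this section.

**Assumption 1** *The density $f$ is bounded above and away from zero on $I^d$.*

Positive constants $c,C,C_0,\dots$ in this section depend only on these bounds.

**Theorem 1** *Let Assumption 1 hold.*

*(i) If $d=1$, then for all $m\ge1$ and $0<\sigma\le1$,*
$$c\min(m,\sigma^{-1})\le\Delta(m,\sigma)\le C\min(m,\sigma^{-1})\ln^2(2/\sigma).$$

*(ii) If $d=1$, $\sigma>0$ and $m\ge C_0\sigma^{-2}$, then*
$$E\sup_\tau|Q(\tau)-Q^\circ|\le C/\sigma .$$

*(iii) If $d\ge2$, then $\Delta(m,\sigma)\ge(d+1)\lfloor m/2\rfloor-m$ for every $\sigma>0$.*

**Remark 2** *For $d=1$ and $\sigma\le1$ there are two transitions. Once $m$ passes $\sigma^{-1}$, up to logarithms, the cost becomes negligible relative to the mean $m$ of the statistic. Once $m$ passes $\sigma^{-2}$, it has exact order $1/\sigma$ and becomes negligible relative to the standard deviation $\sqrt{2m}$.*

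For fixed width the limit can be identified. Let $J_k$ be the Bessel functions of the first kind. Let $(\xi_1,\xi_2)$ be the centred stationary Gaussian process with
$$E\xi_1(u)\xi_1(0)=E\xi_2(u)\xi_2(0)=J_0(u),\qquad E\xi_1(u)\xi_2(0)=J_1(u),$$
and put $G(\lambda)=\int_0^\lambda\xi_1(u)\xi_2(u)\,du$. Let $\bar\tau$ be the configuration obtained by moving every centre to the mean of $\tau_1,\dots,\tau_m$.

**Theorem 2** *Let Assumption 1 hold with $d=1$. Fix $\sigma>0$ and let $m\to\infty$. Then $E\sup_\tau|Q(\tau)-Q(\bar\tau)|\to0$ and*
$$\sup_\tau Q(\tau)-Q(0,\dots,0)\ \to_d\ \max_{|\lambda|\le2/\sigma^2}G(\lambda).$$
*Further, $\Delta(m,\sigma)$ converges to the mean $\kappa(\sigma)$ of this limit, which does not depend on $f$ and satisfies*
$$\kappa(\sigma)\le\frac4{\pi\sigma^2},\qquad \lim_{\sigma\to0}\sigma\kappa(\sigma)=\frac{4\sqrt2}{\pi}.$$

**Remark 3** *In the limit, a search over $m$ centres amounts to a search over their mean. The practical rule $\sigma=2\max_t|x_t-x_{t-1}|$ in Kapetanios and Blake (2007) tends to $4$ for an ergodic regressor whose consecutive pairs have support $I^2$. At that width $\kappa(4)\le1/(4\pi)<0.08$. All the centres together then cost less than a tenth of one degree of freedom.*

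## 4 Application to Nonparametric Specification Testing

Let $\hat u_t$ be the residuals of a correctly specified parametric model. Let $R(\tau)$ be the uncentred explained sum of squares from regressing them on $V(\tau)$, divided by a variance estimate $\hat s^2$. Define $R^\circ$ likewise from $\mathcal P_m$. The test of nominal level $\alpha\in(0,1)$ rejects when $R(\hat\tau)>m+z_\alpha\sqrt{2m}$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. The centres $\hat\tau$ may depend on the data in any way, while $m$ and $\sigma$ are deterministic sequences.

**Assumption 2** *The process $x_t$ is stationary and strongly mixing with summable mixing coefficients. With $\mathcal F_t$ generated by $x_1,\dots,x_t,\epsilon_1,\dots,\epsilon_{t-1}$, we have $E(\epsilon_t|\mathcal F_t)=0$, $E(\epsilon_t^2|\mathcal F_t)=s^2>0$ and $E(|\epsilon_t|^3|\mathcal F_t)\le C$.*

**Assumption 3** *$\hat u_t=\epsilon_t+T^{-1/2}\gamma_T'h(x_t)+r_t$, where $h$ is a fixed finite vector of functions in $H$, $\gamma_T=O_p(1)$ and $\sum_tr_t^2=o_p(1)$. Also, $\hat s^2=s^2+O_p(T^{-1/2})$.*

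**Remark 4** *Assumption 2 allows the regressor to depend on past errors. The expansion in Assumption 3 holds for a $\sqrt T$-consistent estimator of a model with bounded first and second parameter derivatives.*

**Theorem 3** *Let Assumptions 1–3 hold.*

*(i) Let $d=1$, $m\to\infty$, $m\sigma^2\to\infty$ and $m^6/T\to0$. Then $\sup_\tau|R(\tau)-R^\circ|=o_p(\sqrt m)$, and for every choice of $\hat\tau$,*
$$\frac{R(\hat\tau)-m}{\sqrt{2m}}\to_d N(0,1).$$

*(ii) Take any sequence of pairs $(m,\sigma)$ with $m\to\infty$, and suppose that $d\ge2$ or that $m\sigma^2$ is bounded. Let $\hat u_t=\epsilon_t$. Whenever $T$ grows sufficiently fast along the sequence,*
$$\liminf\ \Pr\Big(\sup_\tau R(\tau)>m+z_\alpha\sqrt{2m}\Big)>\alpha .$$
*If $d\ge2$ the probability tends to one.*

**Remark 5** *Part (i) includes $\sigma=1/\ln\ln T$ with $m$ a power of $\ln T$, as suggested by Kapetanios and Blake (2007). It therefore justifies treating their boosted nodes as fixed, for a scalar regressor, deterministic $m$ and homoscedastic errors. Part (ii) shows that the conditions $d=1$ and $m\sigma^2\to\infty$ are needed for validity under all selection rules. It does not assert that boosting in particular fails without them.*

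## 5 Conclusions

For a scalar regressor, the centres of a Gaussian RBF network cost far fewer degrees of freedom than their number suggests. However many there are, they cost about $1/\sigma$ at most, and their selection can be ignored in testing once $m$ is large relative to $\sigma^{-2}$. The phenomenon is confined to one dimension. We have not determined whether the logarithmic factor in Theorem 1(i) is sharp, or how particular greedy rules behave with several regressors.

## A Proofs

We write $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the operator, Hilbert–Schmidt and trace norms. For a self-adjoint operator of finite rank, with eigenvalues $a_j$ and orthonormal eigenvectors $e_j$, put $W[A]=\sum a_jW(e_j)^2$. This is linear in $A$, and its $k$-th cumulant is $2^{k-1}(k-1)!\operatorname{tr}A^k$.

If $\operatorname{tr}A=0$, then $W[A]$ has variance $2\|A\|_2^2$ and fourth moment at most $15$ times the squared variance. For $N$ such operators, the standard moment generating function bound gives
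$$E\max_i|W[A_i]|\le C\Big(\sqrt{\ln2N}\max_i\|A_i\|_2+\ln(2N)\max_i\|A_i\|\Big).\tag{1}$$
A difference $A$ of two projections has $\|A\|\le1$ and $\|A\|_2^2\le\|A\|_1$. For differences of rank $m$ projections with trace norm at most $\delta$, the bound in (1) is thus at most
$$C\Big(\sqrt{\delta\ln2N}+\min(1,\sqrt\delta)\ln2N\Big).\tag{2}$$
By *chaining* we mean summing these bounds over the links between successive nets.

Finally, let $B$ be bounded, let $V$ be finite dimensional, and let $\Pi_u$ project on $e^{uB}V$. Differentiating $\Pi_ue^{uB}g=e^{uB}g$ for $g\in V$, and $\Pi_u^2=\Pi_u$, gives
$$\frac{d\Pi_u}{du}=(1-\Pi_u)B\Pi_u+\big((1-\Pi_u)B\Pi_u\big)^*.\tag{3}$$

### A.1 Lemmas

In this subsection $d=1$. Put $\omega_n=\min(1/n,\sigma/\sqrt n)$. It decreases in $n$, and $\omega_k\le(n/k)\omega_n$ for $k\le n$.

**Lemma 1** *There is a constant $C_1\ge1$ with the following property. Let $\tau$ and $\tau'$ agree outside a set of $n$ coordinates, and let these $n$ coordinates of both lie within distance $r>0$ of $z\in I$. Put $\nu_k=n^{-1}\sum((\tau_j-z)/r)^k$, summing over these coordinates, and define $\nu_k'$ likewise. If $\theta=C_1\beta r\omega_n\le1/2$, then*
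$$\|\Pi_\tau-\Pi_{\tau'}\|_1\le n\sum_{k\ge1}\theta^k|\nu_k-\nu_k'|.$$

**Proof of Lemma 1.** The constants $C$ in this proof do not depend on $C_1$, which is chosen last. Put $w=\psi(\cdot,z)$ and
$$(Kg)(x)=w(x)\int_z^x\frac{g(y)}{w(y)}\,dy .$$
The kernel of $K^l$ has modulus $(w(x)/w(y))|x-y|^{l-1}/(l-1)!$ for $y$ between $z$ and $x$. There $w(x)/w(y)\le e^{-\beta(x-y)^2}$, so Young's inequality gives
$$\|K^l\|\le C\min\left(\frac{2^l}{l!},\frac{\sigma^l\Gamma(l/2)}{(l-1)!}\right)\le(C\omega_l)^l.\tag{4}$$
In particular $K$ has spectral radius zero, and all power series in $K$ below converge in norm. Note also that $K(w\mathcal P_l)\subset w\mathcal P_{l+1}$.

*Step 1: a representation of $V(\tau)$.* The node $\psi(\cdot,\tau_j)$ is a multiple of $we^{\lambda_jx}$, where $\lambda_j=2\beta(\tau_j-z)$. With $\mathcal Dg=w(g/w)'$, the space $V(\tau)$ is therefore the kernel of $\prod_j(\mathcal D-\lambda_j)$. Since $\mathcal DK=1$, this operator equals $\mathcal D^m\prod_j(1-\lambda_jK)$. Hence
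$$V(\tau)=\prod_{j=1}^m(1-\lambda_jK)^{-1}(w\mathcal P_m).\tag{5}$$

Let $F$ be the product of the $m-n$ factors in (5) that belong to the unchanged centres, and put $\Lambda=2\beta r$. For any probability measure $\nu$ on $[-1,1]$, with moments $\nu_k$, define
$$A_\nu=n\sum_{k\ge1}\frac{\nu_k\Lambda^kK^k}{k},\qquad V_\nu=Fe^{A_\nu}(w\mathcal P_m).$$
By (5), the empirical measures of the rescaled moving centres give $V(\tau)$ and $V(\tau')$. Since $F^{-1}$ is a polynomial in $K$ of degree at most $m-n$,
$$e^{A_\nu}(w\mathcal P_n)\subset V_\nu .\tag{6}$$

*Step 2: $V_\nu$ almost contains the weighted polynomials of low degree.* Put $n'=\lceil n/2\rceil$. We show that
$$\operatorname{dist}(g,V_\nu)\le e^{-n}\|g\|\qquad(g\in w\mathcal P_{n'}).\tag{7}$$
The coefficients of the series $e^{\pm A_\nu}$ are dominated by those of $(1-\Lambda K)^{-n}$. Let $S$ be the part of $e^{-A_\nu}$ of degree at most $n-n'$. Then $e^{A_\nu}Sg\in V_\nu$ by (6), and
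$$g-e^{A_\nu}Sg=e^{A_\nu}(e^{-A_\nu}-S)g=\sum_{l>n/2}d_lK^lg,$$
where $|d_l|\le\binom{2n+l-1}{l}\Lambda^l\le(32\Lambda)^l$. By (4), the norm of this sum is at most $\sum_{l>n/2}(C\Lambda\omega_n)^l\|g\|$. As $\Lambda\omega_n\le1/C_1$, (7) follows for large $C_1$.

*Step 3: an approximation inequality.* We show that
$$\operatorname{dist}(K^kg,V_\nu)\le(C\omega_n)^k\|g\|\qquad(g\in H,\ k\ge1).\tag{8}$$
The starting point is
$$\operatorname{dist}(Kg,w\mathcal P_l)\le C\omega_l\|g\|\qquad(l\ge1),\tag{9}$$
in whose proof we may use the Lebesgue $L_2$ norm.

Extend $g$ by zero to $\mathbb R$. The orthonormal Hermite polynomials for the weight $w^2$ satisfy $H_j'=2\sqrt{\beta j}\,H_{j-1}$. Expanding $\int_z^xg/w$ in them and truncating bounds the distance in (9) by $\sigma\|g\|/(2\sqrt l)$. This proves (9) when $l\le16e^2\beta$.

For larger $l$ we need the bound $C\|g\|/l$. Put $u=Kg$, so that $g=u'+2\beta(x-z)u$. Integration by parts on $I$ produces a nonnegative boundary term and gives $\|g\|^2\ge\|u'\|^2-2\beta\|u\|^2$. By (4), $\|u\|+\|u'\|\le C\|g\|$. The Legendre projection $p$ of $u$ on $\mathcal P_{\lceil l/2\rceil}$ thus satisfies $\|u-p\|\le C\|g\|/l$ and $\|p\|\le C\|g\|$. Put
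$$q=\sum_{0\le i\le l/4}\frac{\beta^i(x-z)^{2i}}{i!}.$$
Then $pq\in\mathcal P_l$. With $j=\lfloor l/4\rfloor+1$, Taylor's theorem gives $0\le1-wq\le(4\beta)^j/j!\le e^{-l/4}$ on $I$. Approximating $u$ by $wpq$ proves (9).

For $k\ge n/4$, (8) is immediate from (4). Let $k<n/4$. By (9),
$$\operatorname{dist}(Kg,w\mathcal P_{l+1})\le C\omega_{l+1}\operatorname{dist}(g,w\mathcal P_l).$$
Iterating shows that $K^kg$ is within $(C\omega_n)^k\|g\|$ of its projection on $w\mathcal P_{n'}$. That projection has norm at most
$$(C\omega_k)^k\|g\|\le(n/k)^k(C\omega_n)^k\|g\|\le e^n(C\omega_n)^k\|g\|.$$
Applying (7) to it proves (8).

*Step 4: moving the centres.* Along $\nu(u)=(1-u)\nu+u\nu'$ we have $V_{\nu(u)}=e^{uB}V_\nu$, with $B=A_{\nu'}-A_\nu$. The operator $K^k$ maps $V_{\nu(u)}$ into $Fe^{A_{\nu(u)}}(w\mathcal P_{m+k})$, which contains $V_{\nu(u)}$ with codimension $k$. Thus $(1-\Pi_u)K^k\Pi_u$ has rank at most $k$, and by (8) its trace norm is at most $k(C\omega_n)^k$. Now (3) gives
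$$\Big\|\frac{d\Pi_u}{du}\Big\|_1\le2n\sum_{k\ge1}(C\Lambda\omega_n)^k|\nu_k-\nu_k'|.$$
Integrate over $[0,1]$ and take $C_1\ge4C$. ■

Taking $n=1$ and moving the centres in small steps yields
$$\|\Pi_\tau-\Pi_{\tau'}\|_1\le\frac C\sigma\sum_j|\tau_j-\tau_j'|.\tag{10}$$
Also, an arbitrary change of one centre changes $\Pi_\tau$ by at most $2$ in trace norm, because the two spaces share a subspace of dimension $m-1$.

**Lemma 2** *Let $\Pi_+$ and $\Pi_-$ correspond to placing all $m$ centres at $1$ and at $-1$. If $\beta\ge1$, then $\|\Pi_+-\Pi_-\|_2^2\ge c\min(m,\beta)$.*

**Proof of Lemma 2.** The left side equals $2\sum_i\sin^2\vartheta_i$, where the $\vartheta_i$ are the principal angles between the spaces $V_\pm=e^{\pm2\beta x-\beta x^2}\mathcal P_m$. The sines are the singular values of the quotient map $V_+\to H/V_-$. They change by bounded factors under an equivalent norm, so we may use Lebesgue measure.

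For any $g$,
$$\langle e^{2\beta x}g,e^{-2\beta x}g\rangle\ge e^{-4\beta}\|e^{2\beta x}g\|\,\|e^{-2\beta x}g\|.$$
Hence $\cos\vartheta_i\ge e^{-4\beta}$. Treating $\sin^2\vartheta_i\ge1/2$ and $\sin^2\vartheta_i<1/2$ separately gives
$$-\ln\cos\vartheta_i\le8\beta\sin^2\vartheta_i.\tag{11}$$
Heine's formula for Gram determinants gives $\prod_i\cos\vartheta_i=Z(0)/Z(2\beta)$, where $Z$ is the even function
$$Z(\lambda)=\int_{I^m}\prod_{i<j}(x_i-x_j)^2\prod_ie^{2\lambda x_i-2\beta x_i^2}\,dx .$$

We bound this ratio by a change of variables, a device familiar from random matrix theory (e.g., Johansson (1998)). Substitute $M(x_i)$ for $x_i$, where $M(x)=(x+a)/(1+ax)$ and $a=\beta/(m+4\beta)\le1/4$. Since $(M(x)-M(y))^2=(x-y)^2M'(x)M'(y)$,
$$\frac{Z(2\beta)}{Z(0)}=E_0\exp\sum_i\varphi(x_i),\qquad\varphi=4\beta M+m\ln M'-2\beta(M^2-x^2).$$
Here $E_0$ refers to the normalised integrand of $Z(0)$, which is invariant under $x\mapsto-x$.

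The even parts of $M$ and $\ln M'$ are
$$\frac{a(1-x^2)}{1-a^2x^2}\ge a(1-x^2),\qquad\ln\frac{1-a^2}{1-a^2x^2}\ge-2a^2(1-x^2).$$
In $M^2-x^2=2x(M-x)+(M-x)^2$, the first term has nonpositive even part and the second is at most $4a^2(1-x^2)$. The even part of $\varphi$ is therefore at least $2\beta^2(1-x^2)/(m+4\beta)$.

The quantity $E_0\sum x_i^2$ decreases in $\beta$, since its derivative is minus twice a variance. At $\beta=0$ it equals $\sum_{j<m}\int x^2p_j^2$ for the orthonormal Legendre polynomials $p_j$. This is at most $2m/3$, because their squared recurrence coefficients are at most $1/3$. Jensen's inequality now gives
$$\ln\frac{Z(2\beta)}{Z(0)}\ge\frac{2m\beta^2}{3(m+4\beta)},$$
and (11) completes the proof. ■

**Lemma 3** *There is a constant $C_2\ge1$ such that, if $\beta\le m$ and $N\ge C_2m$, every $g\in V(\tau)$ is within $e^{-N}\|g\|$ of $\mathcal P_N$ in the uniform norm on $I$.*

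**Proof of Lemma 3.** Use (5) with $z=0$, so that $|\lambda_j|\le2\beta$. The coefficient of $K^l$ in $\prod_j(1-\lambda_jK)^{\pm1}$ has modulus at most $2^m(4\beta)^l$. By (4), $g=\prod_j(1-\lambda_jK)^{-1}(wq)$ for some $q\in\mathcal P_m$ with $\|q\|\le e^\beta\|wq\|\le C^m\|g\|$.

Expansion in Legendre polynomials shows that $|q|\le C^m\|g\|$ on the complex disc $|x|\le3$. The function $K^l(wq)/w$ is the $l$-fold integral of $q$ from $0$, so on this disc it is bounded by $3^lC^m\|g\|/l!$. Summing the series gives $|g|\le C^m\|g\|$ on the disc. By Cauchy's estimates, the Taylor polynomial of $g$ in $\mathcal P_N$ has error at most $C^m3^{-N}\|g\|$ on $I$, which suffices. ■

### A.2 Proofs of Theorems

**Proof of Theorem 1.** *Part (ii).* Take $C_0=2C_1$ and apply Lemma 1 with $z=0$, $r=1$ and $n=m$. Since $\theta\le C_1\beta/m\le1/2$,
$$\|\Pi_\tau-\Pi_{\tau'}\|_1\le C\beta\rho(\tau,\tau'),\qquad\rho(\tau,\tau')=\sum_{k\ge1}2^{-k}|\nu_k-\nu_k'|.\tag{12}$$
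Recording the first $j+2$ moments to accuracy $2^{-j-1}$ gives a $2^{-j}$-net for $\rho$ with log cardinality at most $C(j+1)^2$. Chaining with (2) yields
$$E\sup_\tau|Q(\tau)-Q(0,\dots,0)|\le C\sum_{j\ge0}\sqrt{\beta2^{-j}}\,(j+1)^2\le C/\sigma .$$
Next apply (3) to $e^{-ux^2}\mathcal P_m$, $0\le u\le\beta$. The operator $(1-\Pi_u)x^2\Pi_u$ has rank at most $2$ and norm at most $1$. Hence $\|\Pi_{(0,\dots,0)}-\Pi^\circ\|_1\le4\beta$ and $E|Q(0,\dots,0)-Q^\circ|\le C/\sigma$.

*Part (i), upper bound.* Put $L=1/\sigma$ and $\ell=\ln2L$. By part (ii) we may assume $m\le C_0L^2$. Let $\mathcal N(\delta)$ be the covering number of $\{\Pi_\tau\}$ in trace norm. This set has diameter at most $2m$, and (10) gives $\ln\mathcal N(\delta)\le Cm\ln(2mL/\delta)$ for $\delta\le1$.

By (2), the links between nets of radii $m^{-2}2^{-j}$, $j\ge0$, contribute at most $C\ell$ in total. A single link from one point to the net of radius $m^{-2}$ contributes at most $Cm\ell$. This settles the case $m\le L$.

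For $m>L$ we construct better nets. Choose $i_*$ with $L\le2^{i_*}<2L$. The dyadic partition of $I$ of generation $i$ consists of $2^i$ intervals of half-length $2^{-i}$. Call such an interval *heavy* if it contains at least $4C_1^2L^24^{-i}$ centres. Lemma 1 applies to the centres in a heavy interval, with $z$ its midpoint and $r=2^{-i}$.

Fix $i\le i_*$ and consider the maximal heavy intervals of generations up to $i$. They are disjoint and number at most $2^i$. The remaining centres lie in intervals of generation $i$ that are not heavy, so there are at most $CL^22^{-i}$ of them. Record the maximal heavy intervals, the number of centres in each, and the first $\lceil\log_2(8m^3)\rceil$ rescaled moments in each to accuracy $m^{-3}/4$. There are at most $\exp(C2^i\ell^2)$ possible records.

Take two configurations with the same record. By Lemma 1, matching their centres in these intervals, one interval at a time, changes the projection by at most $m^{-2}/2$ in total. Each remaining centre can be matched at a cost of at most $2$. For $i=i_*$ we may also record the at most $CL$ remaining centres to accuracy $c\sigma m^{-3}$ and use (10). Therefore
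$$\ln\mathcal N(CL^22^{-i})\le C2^i\ell^2\quad(0\le i\le i_*),\qquad\ln\mathcal N(m^{-2})\le CL\ell^2 .$$
Chain through these nets in order. By (2), link $i$ contributes at most $C(L\ell+2^i\ell^2)$, and the link to radius $m^{-2}$ contributes at most $CL\ell^2$. Since $i_*\le C\ell$, the total is at most $CL\ell^2$.

*Part (i), lower bound.* Write $Q_\pm=W[\Pi_\pm]$. Lemma 2 and the fourth moment bound give
$$\Delta\ge\tfrac12E|Q_+-Q_-|\ge c\sqrt{\min(m,\beta)}.$$
This suffices if $m\ge\beta/32$ or $L$ is bounded. Suppose then that $m<\beta/32$ and $L$ is large.

For a large constant $b$, put $n=\min(m,\lfloor L/(4b)\rfloor)$ and place $2n$ candidate centres in $[-3/4,-1/4]$ at spacing $b\sigma$. Their normalised nodes satisfy $|\langle\psi_i,\psi_j\rangle|\le Ce^{-b^2(i-j)^2/2}$. Their Gram matrix is thus as close to the identity in operator norm as we wish.

Group the candidates in pairs and keep, from each pair, the one with the larger $W(\psi_i)^2$. Let $U$ be the span of those kept. Standard normal variables with correlation $\varrho$ satisfy $E\max(X^2,Y^2)=1+(2/\pi)\sqrt{1-\varrho^2}$. Hence $E\|\Pi_UW\|^2\ge3n/2$ for large $b$.

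Put the other $m-n$ centres at $1/2$, and call their space $V_1$. With $y=(x-1/2)/\sigma$, the Hermite recurrence gives $\|y^kg\|\le(m+k)^{k/2}\|g\|$ in $L_2(\mathbb R)$ for $g\in V_1$. Taking $k=\lfloor\beta/32\rfloor$ shows that the norm of $g$ outside $[0,1]$ is at most $2^{-k}$ times its total norm. A unit vector in the span of the candidates has norm at most $Ce^{-c\beta}$ on $[0,1]$.

Unit vectors in $U$ and $V_1$ therefore have inner products at most $\zeta=Ce^{-c\beta}$. It follows that $\Pi_U+\Pi_{V_1}\le(1+\zeta)\Pi_{U+V_1}$. For large $L$,
$$E\sup_\tau Q(\tau)\ge\frac{m+n/2}{1+\zeta}\ge m+\frac n4 .$$

*Part (iii).* Take $n=\lfloor m/2\rfloor$ distinct interior points $z_j$. The functions $\psi(\cdot,z_j)$ and their first derivatives in $z_j$ are linearly independent. They span a space $Y$ of dimension $(d+1)n$. Any element
$$g=\sum_j\big(a_j\psi(\cdot,z_j)+v_j'\nabla_z\psi(\cdot,z_j)\big)$$
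of $Y$ is the uniform limit, as $u\to0$, of networks $g_u$ with centres $z_j$ and $z_j+uv_j$. These use at most $m$ nodes. The field $z\mapsto W(\psi(\cdot,z))$ has smooth paths, so $W(g_u)\to W(g)$ simultaneously for all $g\in Y$. Thus
$$\sup_\tau Q(\tau)\ge\sup_{0\ne g\in Y}\frac{W(g)^2}{\|g\|^2},$$
and the right side is $\chi^2_{(d+1)n}$. ■

**Proof of Theorem 2.** The configurations $\tau$ and $\bar\tau$ have the same first moment. For large $m$, Lemma 1 therefore gives $\|\Pi_\tau-\Pi_{\bar\tau}\|_1\le C\beta^2/m$. By (12), the map $\tau\mapsto\Pi_\tau-\Pi_{\bar\tau}$ is also $C\beta$-Lipschitz from $\rho$ to the trace norm. Chaining with (1),
$$E\sup_\tau|Q(\tau)-Q(\bar\tau)|\le C\sum_{j\ge0}\min(\beta^2/m,\beta2^{-j})(j+1)^2\to0 .$$
It remains to study $G_m(\lambda)=Q(z,\dots,z)-Q(0,\dots,0)$, where $\lambda=2\beta z$.

Let $\phi_j(\lambda)$ be obtained by orthonormalising $x^je^{\lambda x-\beta x^2}$, $j\ge0$, in $H$. Let $a_j(\lambda)\in(0,1]$, $j\ge1$, be the off-diagonal recurrence coefficients, and put $a_0=0$. The difference $\partial_\lambda\phi_j-x\phi_j$ lies in the span of $\phi_0,\dots,\phi_j$, and the matrix $\langle\partial_\lambda\phi_j,\phi_k\rangle$ is antisymmetric. This gives the classical Toda equations (Moser (1975)),
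$$\partial_\lambda\phi_j=a_{j+1}\phi_{j+1}-a_j\phi_{j-1}.\tag{13}$$
The derivative of $\sum_{j<m}W(\phi_j)^2$ telescopes, and so
$$G_m(\lambda)=\int_0^\lambda2a_m(u)W(\phi_{m-1}(u))W(\phi_m(u))\,du .\tag{14}$$

Rakhmanov's (1983) theorem states that $a_j\to1/2$ for a weight on $[-1,1]$ that is positive almost everywhere. It applies for each $\lambda$. By (13), the covariances $\langle\phi_{m+j}(\lambda),\phi_{m+k}(\lambda')\rangle$ solve a tridiagonal linear system in $\lambda$ with bounded coefficients, and equal $\delta_{jk}$ at $\lambda=\lambda'$. By dominated convergence in the Picard series, they converge to the solution with all coefficients equal to $1/2$. Since $2J_n'=J_{n-1}-J_{n+1}$, that solution is $J_{k-j}(\lambda-\lambda')$.

Tightness follows from $\|\partial_\lambda\phi_j\|^2\le2$. Hence $(W(\phi_{m-1}),W(\phi_m))$ converges weakly to $(\xi_1,\xi_2)$ in the uniform topology, and $G_m$ converges weakly to $G$. By (14), $\sup|G_m|$ is bounded in $L_2$, so expectations converge as well.

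The variables $\xi_1(u)$ and $\xi_2(u)$ are independent. The positive and negative parts of their product therefore each have mean $1/\pi$, which gives $\kappa(\sigma)\le4\beta/\pi$.

We turn to $\sigma\to0$. The process $\xi_1\xi_2$ has covariance
$$J_0(u)^2-J_1(u)^2=E\big[e^{iu(X-X')}(1-XX')\big],$$
where $X$ and $X'$ are independent arcsine variables on $[-1,1]$. Its spectral density is thus
$$\varsigma(v)=\frac1{\pi^2}\int\frac{1-x(x-v)}{\sqrt{(1-x^2)(1-(x-v)^2)}}\,dx,$$
with integration over $|x|,|x-v|<1$. The squared numerator exceeds the squared denominator by $v^2$. It follows that $\varsigma(v)=2/\pi^2+O(|v|\ln(1/|v|))$ as $v\to0$. By Fejér's theorem, $\operatorname{Var}G(\lambda)\sim4|\lambda|/\pi$ as $|\lambda|\to\infty$.

Since $G$ has stationary increments, the covariances of $z\mapsto\sigma G(2\beta z)$ on $I$ converge to those of a two-sided Brownian motion with variance $8/\pi$ per unit time. A combination $\sum c_iG_m(\lambda_i)$ is of the form $W[A]$ with $\|A\|\le2\sum|c_i|$. Each of its cumulants of order three or more is therefore bounded by a multiple of its variance, uniformly in $m$ and $\beta$. This passes to $G$, and shows that the rescaled finite dimensional distributions are asymptotically Gaussian.

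The fourth moment bound also passes to $G$, giving $E|G(\lambda)-G(\lambda')|^4\le C|\lambda-\lambda'|^2$. Kolmogorov's criterion yields tightness and uniform integrability of the rescaled maximum. The expected maximum of the limit over an interval of length $2$ is $\sqrt{2/\pi}\sqrt{16/\pi}=4\sqrt2/\pi$. ■

**Proof of Theorem 3.** We may take $s=1$.

*Part (i).* Put $N=\lceil C_2m+\ln T\rceil$, so that $N^6/T\to0$. Let $b_0,b_1,\dots$ be the orthonormal polynomials of $H$, and define
$$b=(b_0,\dots,b_{N-1})',\qquad S=T^{-1/2}\sum_tb(x_t)\epsilon_t,\qquad\Omega=T^{-1}\sum_tb(x_t)b(x_t)'-I_N .$$
The vector $b$ is a uniformly bounded linear transformation of the first $N$ orthonormal Legendre polynomials, each of which is bounded by $\sqrt N$. Hence $|b|\le CN$, and $E|b|^3\le CN^2$ because $E|b|^2=N$. The covariance inequality for bounded mixing variables gives $E\|\Omega\|_2^2\le CN^4/T$.

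We use Corollary 2.2 of Cattaneo, Masini, and Underwood (2025) in the Euclidean norm. Let $X_t\in\mathbb R^N$ be square integrable martingale differences with conditional variances $\Sigma_t$. Put $B_3=\sum_tE(|X_t|^3+|\Sigma_t^{1/2}Z_t|^3)$, where the $Z_t$ are standard normal vectors independent of the data. For each $\eta>0$ there is, on an enlarged probability space, a standard normal vector $Z$ with
$$\Pr\Big(\Big|\sum_tX_t-Z\Big|>\eta\Big)\le24\Big(\frac{2NB_3}{\eta^3}\Big)^{1/3}+17\Big(\frac{2NE\|\sum_t\Sigma_t-I_N\|}{\eta^2}\Big)^{1/3}.$$
For $S$, both $B_3$ and $E\|\Omega\|$ are $O(N^2T^{-1/2})$. Letting $\eta\to0$ slowly gives $|S-Z|=o_p(1)$. Extend $Z$ to white noise on $H$, with $W(b_j)$ equal to the corresponding coordinate of $Z$ for $j<N$.

Let $\mathcal U$ be the set of unit vectors lying in $\mathcal P_m$ or in some $V(\tau)$, and let $P$ project on $\mathcal P_N$. By Lemma 3, every $g\in\mathcal U$ satisfies
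$$|\langle g,b_j\rangle|\le e^{-j}\quad(j\ge C_2m),\qquad\sup_I|g-Pg|\le CN/T.\tag{15}$$
In particular, $\sup_{\mathcal U}|W(g)|=O_p(\sqrt m)$ and $\sup_{\mathcal U}|W(g-Pg)|=o_p(1)$.

Fix $\delta\in(0,1)$. Choose a vector of polynomials $h_0$ within $\delta$ of $h$ in $H$, and put $p=\gamma_T'h_0$. The coupling, the bound on $\Omega$ and (15) give, uniformly on $\mathcal U$,
$$T^{-1}\sum_tg(x_t)^2=1+O_p(N^2T^{-1/2}),$$
$$T^{-1/2}\sum_t\hat u_tg(x_t)=W(g)+\langle p,g\rangle+\delta O_p(1)+o_p(1).$$
The terms in $h-h_0$ and $r_t$ are bounded here by the Cauchy–Schwarz inequality, and the $O_p(1)$ bound is uniform in $\delta$. Maximising over the unit vectors of $V(\tau)$ gives, uniformly in $\tau$,
$$R(\tau)^{1/2}=\|\Pi_\tau W+\Pi_\tau p\|+\delta O_p(1)+o_p(1).\tag{16}$$

The squared norm on the right is $Q(\tau)-2W((1-\Pi_\tau)p)+O_p(1)$. By (15),
$$|W((1-\Pi_\tau)p)|\le O_p(\sqrt m)\,\|(1-\Pi_\tau)p\|+o_p(1).$$
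In the notation of Lemma 1 with $z=0$, we have $p=p(0)w+K(p'+2\beta xp)$. So (7) and (8) give
$$\sup_\tau\|(1-\Pi_\tau)p\|=O_p((1+\beta)/m)=o_p(1).$$
Squaring (16) and letting $\delta\to0$ shows that $\sup_\tau|R(\tau)-Q(\tau)|=o_p(\sqrt m)$. The same argument gives $R^\circ-Q^\circ=o_p(\sqrt m)$. Since $1/\sigma=o(\sqrt m)$ and $Q^\circ$ is $\chi^2_m$, Theorem 1(ii) completes this part.

*Part (ii).* For fixed $(m,\sigma)$, the martingale central limit theorem applies to any finite collection of fixed spaces of nodes and their derivatives. Their explained sums of squares converge jointly to the white noise versions. By a diagonal argument, it suffices to treat those versions.

If $d\ge2$, the argument for Theorem 1(iii) shows, in every sample, that $\sup_\tau R(\tau)$ is at least the statistic for the space $Y$. Its limit is $\chi^2$ with $(d+1)\lfloor m/2\rfloor$ degrees of freedom, so the rejection probability tends to one.

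If $d=1$ and $m/\beta$ is bounded, consider $(Q_+-m,Q_--m)/\sqrt{2m}$. By the cumulant formula, every subsequential limit is Gaussian with standard normal marginals. The correlation is $1-\|\Pi_+-\Pi_-\|_2^2/(2m)$, which is bounded away from one by Lemma 2. The lower limit of the probability that either coordinate exceeds $z_\alpha$ is therefore greater than $\alpha$. ■
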